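# Separating Slopes from Steps with Unknown Knots in Ultra-high-dimensional Additive Partially Linear Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li, Wang and Nettleton (2019) identify the structure of an additive partially linear model by fitting each component as a linear term plus a piecewise constant spline. The split is unique because a step function has zero derivative between its knots. We ask how many knots this principle can tolerate when their locations are unknown. With $n$ observations, $p$ possibly dependent continuous covariates, a bounded number of active components and at most $N$ jumps in each, we show that the minimax error for the slopes is of order
$$
\frac{N}{\sqrt n}\left\{\frac{N}{\ln N}+\sqrt{N\ln p}+\ln p\right\}^{1/2}.
$$
This is also the threshold for selecting the nonzero slopes. For one covariate, the slope is therefore consistently estimable if and only if $N=o\{(n\ln n)^{1/3}\}$, although an exact line can be told from a staircase up to $N\asymp n^{2/5}$. The optimal estimator follows the phase of an empirical characteristic function and does not use the error distribution. The main lower bound hides a drift among the small jumps of a compound Poisson process.

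*Key words and phrases:* Change points, constant splines, free knots, Lévy process, minimax rate, structure identification.

## 1. Introduction

Additive partially linear models (APLMs) let some covariates act linearly and others through unspecified functions. Suppose that we observe $n$ independent copies of $(Y,\boldsymbol Z,\boldsymbol X)$, where
$$
Y=\mu+\sum_{k=1}^{p_1}\alpha_kZ_k+\sum_{\ell=1}^{p}\phi_\ell(X_\ell)+\varepsilon,\qquad \phi_\ell(x)=\beta_\ell x+g_\ell(x). \tag{1}
$$
Structure identification is the task of deciding which linear parts $\beta_\ell$ and which nonlinear parts $g_\ell$ are present.

For smooth components, Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) treated this task in fixed dimension, and Lian, Liang and Ruppert (2015) treated it in high dimension. The SMILE procedure of Li, Wang and Nettleton (2019) goes further by separating purely nonlinear components from those that also have a linear part. It defines the split through $\mathrm E g_\ell'(X_\ell)=0$ and represents a smooth $g_\ell$ by a constant spline, whose derivative vanishes away from the knots.

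That representation is exact when $g_\ell$ really is a step function, as when a gradual effect is accompanied by threshold effects. The slope is then identified for any number $N$ of steps. However, a fine staircase is close to a line, and the knots are seldom known. Misplacing them is serious. Under a uniform design, a unit jump at the center of one of several equal bins adds $3/2$ to the population least squares slope, however many bins there are. This leads to our question: *how many steps, at unknown locations, does it take to hide a slope?*

Existing results leave a polynomial gap, even for one covariate. With known, equally spaced knots and a uniform design, the least squares slope has variance about $12\sigma^2N^2/n$, so $N=o(n^{1/2})$ is necessary. With unknown knots, the regression function can be estimated with squared error of order $N\ln n/n$; see Shen, Han and Han (2022) for sharp rates. A function with slope $\beta$ and $2N$ jumps has $L_2$ norm at least $|\beta|/\{\sqrt{12}(2N+1)\}$, so $N=o\{(n/\ln n)^{1/3}\}$ is sufficient. In the change-point literature, Bai and Perron (1998) treat a fixed number of breaks, and Grantham, Shi and Clarke (2026) give algorithms that accommodate a trend together with mean shifts. We know of no minimax theory for the slope when the breaks are numerous and may be too small to detect.

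We close this gap, including the logarithmic factor, in the ultra-high-dimensional model (1). For one covariate the results are as follows.

| Problem | Smallest resolvable slope | Critical $N$ |
|---|---|---|
| Slope, known equally spaced knots (classical) | $Nn^{-1/2}$ | $n^{1/2}$ |
| Exact line against staircase (Theorem 3) | $N^{5/4}n^{-1/2}$ | $n^{2/5}$ |
| Slope, unknown knots (Theorems 1 and 2) | $N^{3/2}(n\ln N)^{-1/2}$ | $(n\ln n)^{1/3}$ |

The closest technical work concerns the center of $M$ normal observations, a fraction of which have shifted means. Jin and Cai (2007) introduced characteristic function estimators for that problem, and Carpentier et al. (2021) solved a one-sided version. Kotekal and Gao (2024) obtained the two-sided rate, which is $(\ln M)^{-1/2}$ for a small fixed fraction; they credit independent work of Carpentier and Verzelen in that regime. Our upper bound reduces (1) to an approximate version of this problem, and its logarithmic gain has the same origin. Their lower bounds do not transfer, because the reduction discards the shape of the data within bins and the levels of the bins. We construct priors under which the *entire* data set is uninformative. For this we adapt the idea of matching Lévy exponents at low frequencies, used for volatility estimation by Jacod and Reiß (2014).

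Section 2 describes the estimator and its rate. Section 3 gives the lower bounds and the resulting thresholds, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Model Setup

Each $X_\ell$ takes values in $[0,1)$. Let $\mathcal G_N$ be the set of right-continuous step functions on $[0,1)$ with at most $N$ jumps. No minimum size or spacing of the jumps is imposed. Additive constants do not affect the slopes, so we do not center the components. Write $m$ for the regression function in (1) and
$$
\mathcal S_L=\{\ell:\beta_\ell\ne0\}
$$
for the set of continuous covariates with a linear part. We work under the following condition.

**(A1)** (*Sparsity*) The function $m$ belongs to the class $\Theta_N$ in which every $g_\ell\in\mathcal G_N$, at most $s$ of the $\alpha_k$ and $\phi_\ell$ are nonzero, and $|\mu|$, $|\alpha_k|$ and $\|\phi_\ell\|_\infty$ are at most $B$. Here $s\ge1$ and $B>0$ are fixed.

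Assumptions (A2)–(A4) are stated in Appendix A.1. They ask for sub-Gaussian errors, regular low-dimensional marginals of the covariates, and $\ln n\le N\le n^{1/2}$ with mild limits on the dimensions. Define
$$
\Lambda=\frac N{\ln N}+\sqrt{N\ln p}+\ln p,\qquad R_n=R_n(N)=N\sqrt{\Lambda/n}.
$$
Let $\Theta_N(\rho)$ be the part of $\Theta_N$ on which $|\beta_\ell|\ge\rho$ for all $\ell\in\mathcal S_L$.

### 2.2 Within-bin Contrasts

Split the data into three subsamples of size $\lfloor n/3\rfloor$. The first provides a pilot estimator, which is used only to subtract the other components.

Let $\Gamma=\{jB/n:j=-n,\dots,n\}$. Let $\mathcal H$ consist of the functions that are affine on each cell of a partition of $[0,1)$ into at most $2N+1$ intervals, with endpoints in $\{0,1/n,\dots,1\}$ and one-sided limits at these endpoints in $\Gamma$. Let $\mathcal F$ be the finite class of functions
$$
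\mu+\sum_k\alpha_kz_k+\sum_\ell h_\ell(x_\ell),\qquad \mu,\alpha_k\in\Gamma,\quad h_\ell\in\mathcal H,
$$
with at most $s$ nonzero terms besides $\mu$. The pilot $\widehat m$ is a least squares fit over $\mathcal F$. Write $\widehat m_{-\ell}$ and $m_{-\ell}$ for $\widehat m$ and $m$ without their $X_\ell$ terms. When $p=1$ and $p_1=0$, no pilot is needed.

On each of the other two subsamples we proceed as follows. Divide $[0,1)$ into $M=8N$ equal bins $I_1,\dots,I_M$. Let $S_{j\ell}$ be the centered sum of squares of the values $X_{i\ell}\in I_j$, and put $\kappa_\ell=\min_jS_{j\ell}^{1/2}$. Choose weights $w_{ij\ell}$, supported on $\{i:X_{i\ell}\in I_j\}$, such that
$$
\sum_iw_{ij\ell}=0,\qquad\sum_iw_{ij\ell}X_{i\ell}=\kappa_\ell,\qquad\sum_iw_{ij\ell}^2=1. \tag{2}
$$

To construct them, let $\boldsymbol u$ be the centered covariate vector of the bin, scaled to unit length. Group the observations of the bin into as many disjoint triples as possible. In each triple take a unit vector orthogonal to the constant and to the covariate. Concatenate these vectors and rescale to a unit vector $\boldsymbol v$. The weights are
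$$
a\boldsymbol u+(1-a^2)^{1/2}\boldsymbol v,\qquad a=\kappa_\ell S_{j\ell}^{-1/2}.
$$
If some bin has fewer than three observations, the procedure returns zero.

The contrasts are
$$
V_{j\ell}=\sum_iw_{ij\ell}\{Y_i-\widehat m_{-\ell}(\boldsymbol Z_i,\boldsymbol X_i)\},\qquad j=1,\dots,M.
$$
At least $7N$ bins contain no jump of $g_\ell$, and their contrasts are centered near $\kappa_\ell\beta_\ell$. The remaining contrasts have unknown centers. By (2), all of them have the *same* noise variance, which the next step exploits.

### 2.3 Screening and Phase Estimation

Given numbers $V_1,\dots,V_M$, let $\widehat\psi(u)=M^{-1}\sum_je^{\mathrm iuV_j}$. Call the numbers $2^k$, $k\in\mathbb Z$, dyadic. For dyadic $t$, define
$$
\mathcal C_t=\left\{\theta\in\mathbb R:\ \widehat\psi(u)\neq0\text{ and }\left|\arg\{e^{-\mathrm iu\theta}\widehat\psi(u)\}\right|\le\frac\pi4\text{ for all dyadic }u\le t\right\}.
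$$
These sets are closed, decrease with $t$, and contain zero for small $t$. Moreover,
$$
\operatorname{diam}\mathcal C_t\le\pi/(2t). \tag{3}
$$
Indeed, if $t|\theta-\theta'|>\pi/2$, then $u|\theta-\theta'|\in(\pi/2,\pi]$ for some dyadic $u\le t$. The points $\theta$ and $\theta'$ cannot both meet the constraint at $u$.

The nonempty sets $\mathcal C_t$ are thus nested and compact. The *phase estimate* is the smallest point common to all of them. It requires neither a cutoff frequency nor the noise level. Resolving a phase by repeated doubling is familiar from Kitaev (1995).

The full procedure has two steps after the pilot.

1. On the second subsample, keep the $\min(s,p)$ indices with the largest values of $Q_\ell=\sum_jV_{j\ell}^2$.
2. On the third subsample, let $\widehat\beta_\ell$ be the phase estimate from $V_{1\ell},\dots,V_{M\ell}$, divided by $\kappa_\ell$, for each index kept. Set the other slopes to zero.

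**Theorem 1.** *Under (A1)–(A4), there are constants $C_1$ and $C$ such that, for all large $n$,*
$$
\sup_{m\in\Theta_N}\Pr\left(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty>C_1R_n\right)\le CN^{-1/3}.
$$
*In particular, $\{\ell:|\widehat\beta_\ell|>C_1R_n\}=\mathcal S_L$ with probability tending to one, uniformly over $\Theta_N(3C_1R_n)$.*

The number of jumps need not be known. Let $\mathcal K$ contain the powers of two that are admissible values of $N$ in (A4), together with the largest admissible integer. Let $\widehat{\boldsymbol\beta}^{(K)}$ be the estimator computed with $K$ in place of $N$. Following Lepski (1990), let $\widehat K$ be the smallest $K\in\mathcal K$ such that
$$
\|\widehat{\boldsymbol\beta}^{(K)}-\widehat{\boldsymbol\beta}^{(K')}\|_\infty\le2C_1R_n(K')\quad\text{for all }K'\in\mathcal K\text{ with }K'\ge K.
$$

**Corollary 1.** *The error bound of Theorem 1 holds for $\widehat{\boldsymbol\beta}^{(\widehat K)}$, with larger constants, for every $N$ satisfying (A4).*

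## 3. Lower Bounds and Identification Thresholds

The next theorem shows that no term of $R_n$ can be improved. It holds for each admissible covariate distribution, even if that distribution and $\sigma$ are known.

**Theorem 2.** *Suppose that (A3) and (A4) hold and that the errors are $N(0,\sigma^2)$, independent of the covariates. There is $c_1>0$ such that, for all large $n$,*
$$
\inf_{\widetilde{\mathcal S}}\sup_{m\in\Theta_N(c_1R_n)}\Pr(\widetilde{\mathcal S}\ne\mathcal S_L)\ge\frac13,\qquad
\inf_{\widetilde{\boldsymbol\beta}}\sup_{m\in\Theta_N}\Pr\left(\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\ge\frac{c_1R_n}2\right)\ge\frac13 .
$$

The first term of $R_n$ comes from two random components. One moves only by jumps, and the other also has a drift. Their jump distributions are chosen so that the difference between them cancels the drift at every frequency the noise leaves visible. Both components are reset to zero about $N/2$ times, so that each jump affects only $O(n/N)$ observations. The other two terms come from hiding a sawtooth among the $p$ covariates. They have the form familiar from sparse additive detection (Kotekal and Gao, 2023).

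Theorems 1 and 2 show that uniform consistency is equivalent to $R_n\to0$. Expanding $R_n^2$ gives the following criterion.

**Corollary 2.** *In the setting of Theorem 2, a uniformly consistent estimator of $\boldsymbol\beta$ over $\Theta_N$ exists if and only if*
$$
N^3=o(n\ln n),\qquad N^5\ln p=o(n^2),\qquad N^2\ln p=o(n).
$$

For example, if $N\asymp n^\gamma$ with $0<\gamma\le1/3$, the criterion is $\ln p=o(n^{1-2\gamma})$. If $\gamma>1/3$, it fails even for $p=1$.

It is easier to distinguish a purely linear component from a purely nonlinear one. Consider $Y=\phi(X)+\varepsilon$ with $\|\phi\|_\infty\le B$, and the hypotheses
$$
H_0:\ \phi\in\mathcal G_N,\qquad H_1:\ \phi\text{ is affine with slope }|\beta|\ge\rho_n,
$$
where $0<\rho_n\le B$.

**Theorem 3.** *Suppose that (A2)–(A4) hold with $p=1$ and $p_1=0$.*

*(i) If $\rho_nn^{1/2}N^{-5/4}\to\infty$, there is a test whose two maximal error probabilities tend to zero.*

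*(ii) If $\rho_nn^{1/2}N^{-5/4}\to0$ and the errors are normal, their sum is at least $1-o(1)$ for every test.*

Thus, when $(n\ln n)^{1/3}\ll N\ll n^{2/5}$, data generated by a fixed nonconstant line rule out every staircase with $N$ steps. Yet no method can estimate the slope uniformly once a line and steps may occur together.

## 4. Discussion

The decomposition into a linear term and a constant spline supports about $(n\ln n)^{1/3}$ free knots, compared with $n^{1/2}$ known ones. Our results concern the class on which this decomposition is exact. They do not rely on the theorems of Li, Wang and Nettleton (2019), which concern twice differentiable components.

Several questions remain. We have determined the rate but not its constant, and we have not treated growing $s$ or $N<\ln n$. The contrast, screening and phase steps are elementary, but with several covariates our pilot is an exhaustive search. The proof accepts any $s$-sparse additive pilot with bounded terms and squared error $O\{\min(R_n^2,\Lambda/N)\}$, which leaves room for faster ones. We have not studied finite-sample performance.

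## Appendix: Technical Details

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the meaning of "large $n$", depend only on the constants in the assumptions. The norm $\|\cdot\|$ is Euclidean.

### A.1 Technical Assumptions

The constants $\sigma$, $c_0$ and $C_0$ are positive and fixed.

**(A2)** (*Errors*) The errors are independent of the covariates, have mean zero and variance $\sigma^2$, and satisfy $\mathrm Ee^{t\varepsilon}\le e^{C_0t^2}$ for all real $t$.

**(A3)** (*Covariates*) We have $|Z_k|\le1$, and each $X_\ell$ has a density between $c_0$ and $C_0$ on $[0,1)$. Let $\boldsymbol W$ be any vector of at most $2s$ covariates other than $X_\ell$. Its conditional law given $X_\ell=x$ has a density $q(\cdot\mid x)$ with respect to its marginal law, and
$$
c_0\le q\le C_0,\qquad|q(\boldsymbol w\mid x)-q(\boldsymbol w\mid x')|\le C_0|x-x'|.
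$$

**(A4)** (*Dimensions*) We have $\ln n\le N\le n^{1/2}$, $\ N\ln p\le n/\ln n$ and $p_1\le(np)^{C_0}$.

Assumption (A3) allows discrete $Z_k$, and independent covariates give $q\equiv1$. Given $N\ge\ln n$, the two upper limits on $N$ in (A4) exclude, for large $n$, only cases with $R_n>1$.

### A.2 Proofs of Theorem 1 and Corollary 1

On the second or third subsample, write $\boldsymbol V_\ell=\boldsymbol\nu_\ell+\boldsymbol e_\ell+\boldsymbol\xi_\ell$, where
$$
\nu_{j\ell}=\sum_iw_{ij\ell}\phi_\ell(X_{i\ell}),\qquad e_{j\ell}=\sum_iw_{ij\ell}(m_{-\ell}-\widehat m_{-\ell})(\boldsymbol Z_i,\boldsymbol X_i),\qquad\xi_{j\ell}=\sum_iw_{ij\ell}\varepsilon_i.
$$
By (2), $\nu_{j\ell}=\kappa_\ell\beta_\ell$ for at least $7N$ indices $j$. By Lemmas A.4–A.6, with probability at least $1-C/N$, the bounds
$$
\kappa_\ell^2\ge cn/N^3,\qquad\max_{i,j}|w_{ij\ell}|\le Cn^{-1/4},\qquad\|\boldsymbol e_\ell\|^2\le C\Lambda \tag{A.1}
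$$
hold for every $\ell$ on both subsamples.

*Proof of Theorem 1.* Condition on the first subsample and on all covariates, and suppose that (A.1) holds. For each $\ell$, the variables $\xi_{1\ell},\dots,\xi_{M\ell}$ are independent and uniformly sub-Gaussian, with variance $\sigma^2$.

We first treat the discarded indices. Put $x=\ln(pN)$. By Bernstein's inequality, the sub-Gaussian tail bound and a union bound, with probability at least $1-C/N$ we have, for all $\ell$,
$$
\left|\|\boldsymbol\xi_\ell\|^2-M\sigma^2\right|\le C(\sqrt{Mx}+x),\qquad|\langle\boldsymbol\nu_\ell+\boldsymbol e_\ell,\boldsymbol\xi_\ell\rangle|\le C\sqrt x\,\|\boldsymbol\nu_\ell+\boldsymbol e_\ell\|.
$$
Since $\sqrt{Mx}+x\le C\Lambda$, it follows that
$$
\tfrac14\|\boldsymbol\nu_\ell\|^2-C\Lambda\le Q_\ell-M\sigma^2\le4\|\boldsymbol\nu_\ell\|^2+C\Lambda.
$$
Suppose that an index $\ell$ with $\phi_\ell\ne0$ is discarded. Then some retained index $\ell'$ has $\phi_{\ell'}=0$, so $Q_\ell\le Q_{\ell'}\le M\sigma^2+C\Lambda$. Hence
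$$
7N\kappa_\ell^2\beta_\ell^2\le\|\boldsymbol\nu_\ell\|^2\le C\Lambda,
$$
and (A.1) gives $|\beta_\ell|\le CR_n$.

For each of the at most $s$ retained indices, condition also on the second subsample. Apply Lemma A.1 below with $\theta=\kappa_\ell\beta_\ell$ and $\eta^2=C\Lambda/M$. Since $1/\ln M\le\Lambda/N$, we obtain
$$
|\widehat\beta_\ell-\beta_\ell|\le C\kappa_\ell^{-1}\sqrt{\Lambda/N}\le CR_n
$$
with probability at least $1-CN^{-1/3}$. ∎

*Proof of Corollary 1.* Let $K_*$ be the smallest element of $\mathcal K$ that is at least $N$, so that $K_*\le2N$. The classes $\Theta_K$ are nested. Summing the bound of Theorem 1 over $\mathcal K$ shows that, with probability at least $1-CN^{-1/3}$,
$$
\|\widehat{\boldsymbol\beta}^{(K)}-\boldsymbol\beta\|_\infty\le C_1R_n(K)\quad\text{for all }K\in\mathcal K\text{ with }K\ge K_*.
$$
Since $R_n(\cdot)$ is increasing, $\widehat K\le K_*$ on this event. The error is then at most $3C_1R_n(K_*)\le CR_n(N)$. ∎

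**Lemma A.1.** *Let $V_j=\theta_j+\sum_iw_{ij}\varepsilon_i$, $j\le M$, with nonrandom $\theta_j$ and $w_{ij}$. Suppose that the $M$ weight vectors have disjoint supports, unit norms and entries bounded by $Cn^{-1/4}$. Suppose also that*
$$
\sum_{j\in J}(\theta_j-\theta)^2\le M\eta^2
$$
*for some $\eta>0$ and some set $J$ with $|J|\ge7M/8$. Then, for large $n$, the phase estimate is within $C\{\eta+(\ln M)^{-1/2}\}$ of $\theta$ with probability at least $1-CM^{-1/2}\ln M$.*

*Proof.* Let
$$
T=\min\left\{\frac1\sigma\sqrt{\frac{\ln M}2},\ \frac1{4\eta}\right\}.
$$
For $y$ near zero, $|\log\mathrm Ee^{\mathrm iy\varepsilon}+\sigma^2y^2/2|\le C|y|^3$. Also $T^3\sum_i|w_{ij}|^3\le C(\ln n)^{3/2}n^{-1/4}$. Hence, for large $n$ and $0<u\le T$,
$$
\mathrm Ee^{\mathrm iuV_j}=e^{\mathrm iu\theta_j-\sigma^2u^2/2}\{1+\vartheta_j(u)\},\qquad|\vartheta_j(u)|\le0.1.
$$
Separating the indices outside $J$ from those in $J$ gives
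$$
\left|e^{\sigma^2u^2/2-\mathrm iu\theta}\,\mathrm E\widehat\psi(u)-1\right|\le0.1+\frac28+u\eta\le0.6.
$$

Next, $\mathrm E|\widehat\psi(u)-\mathrm E\widehat\psi(u)|^2\le\sigma^2u^2/M$ and $e^{\sigma^2u^2}\le M^{1/2}$. Chebyshev's inequality yields
$$
\Pr\left\{e^{\sigma^2u^2/2}|\widehat\psi(u)-\mathrm E\widehat\psi(u)|>0.1\right\}\le100\sigma^2u^2M^{-1/2}.
$$
The sum of these bounds over dyadic $u\le T$ is at most $CM^{-1/2}\ln M$.

Outside the exceptional events, a positive multiple of $e^{-\mathrm iu\theta}\widehat\psi(u)$ lies within $0.7<\sin(\pi/4)$ of $1$, for every dyadic $u\le T$. Thus $\theta\in\mathcal C_t$ for the largest dyadic $t\le T$. The phase estimate also lies in $\mathcal C_t$, so by (3) its error is at most $\pi/T$. ∎

### A.3 Proof of Theorem 2

The estimation bound follows from the selection bound by thresholding at $c_1R_n/2$. For the selection bound we distinguish two cases.

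Suppose first that $N/\ln N\ge\Lambda/3$. The slope $\beta_*$ in Lemma A.2 below is then at least $cR_n$. The two priors of that lemma give $\mathcal S_L=\emptyset$ and $\mathcal S_L=\{1\}$, so every selector has maximal error probability at least $1/2-o(1)$.

Otherwise,
$$
\Lambda':=\max(\ln p,\sqrt{N\ln p})\ge\Lambda/3>N/\ln N,
$$
which implies $\ln p\ge N/\ln^2N$. Apply Lemma A.3 with $m_0=0$ and $n\lambda^2=c_2\Lambda'$. Use its first bound if $\ln p\ge N$ and its second bound otherwise. For small $c_2$, we obtain $\mathrm{KL}(P_\ell,P_0)\le(\ln p)/4$ for every $\ell$.

Under $P_\ell$ we have $\mathcal S_L=\{\ell\}$, and the slope is $\sigma N\lambda\ge cR_n$. The component is bounded by $\sigma\lambda$, which is at most $B$ because $\Lambda'=o(n)$. By Fano's inequality, the average error probability of any selector over $P_1,\dots,P_p$ is at least
$$
1-\frac{(\ln p)/4+\ln2}{\ln p}\ge\frac13 .
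$$
This proves the theorem. ∎

**Lemma A.2.** *In the setting of Theorem 2, there are two priors on $\Theta_N$, supported on functions of $X_1$ alone, under which $\beta_1=0$ and $\beta_1=\beta_*\ge cN^{3/2}(n\ln N)^{-1/2}$, respectively. The total variation distance between the resulting laws of the data tends to zero.*

*Proof.* **Step 1: A kernel bound.** Fix a real, even Schwartz function $k$ whose Fourier transform $\widehat k$ equals one on $[-1,1]$. Put $A=\|k'\|_1$ and $k_\tau(u)=\tau k(\tau u)$, and let $\gamma_v$ be the $N(0,v)$ density. We claim that, if $\omega=\tau\sqrt v\ge1$,
$$
\|\gamma_v'-\gamma_v'*k_\tau\|_1\le C\tau e^{-\omega^2/4}. \tag{A.2}
$$
By scaling, the left side equals $v^{-1/2}\|F\|_1$ with $F=\gamma_1'-\gamma_1'*k_\omega$, and $v^{-1/2}\le\tau$. Up to a constant of modulus one,
$$
\widehat F(z)=ze^{-z^2/2}\{1-\widehat k(z/\omega)\}.
$$
Hence $|\widehat F(z)|+|\widehat F'(z)|\le C(1+z^2)e^{-z^2/2}I(|z|\ge\omega)$. The Cauchy–Schwarz inequality and Plancherel's identity give $\|F\|_1\le C(\|\widehat F\|_2+\|\widehat F'\|_2)$, and (A.2) follows.

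**Step 2: The priors.** Divide $[0,1)$ into $K=\lfloor N/2\rfloor$ equal blocks $[t_j,t_{j+1})$. Set
$$
\bar n=\frac{2C_0n}K,\qquad v=\frac{\sigma^2}{\bar n},\qquad\tau=\sqrt{\frac{8\ln N}v},\qquad\beta_*=\frac N{2A\tau}.
$$
Then $\tau^2\asymp n\ln N/N$, so $\beta_*$ has the stated order.

Let $\Pi_1$ and $\Pi_0$ be the measures whose densities are the positive and negative parts of $\beta_*k_\tau'$. Since $\int k_\tau'=0$, each has mass $\beta_*\tau A/2=N/4$. For $r\in\{0,1\}$, let $L_r(t)$ be $r\beta_*t$ plus a compound Poisson process with Lévy measure $\Pi_r$. Define
$$
\phi_1(x)=L_r(x)-L_r(t_j),\qquad x\in[t_j,t_{j+1}),
$$
and set all other terms of $m$ to zero. This function is $r\beta_*x$ plus a step function. Its number of jumps is at most $K$ plus a Poisson variable with mean $N/4$, and hence at most $N$ with probability tending to one.

Let $H_j$ be the sum of the absolute jump sizes of $L_r$ in block $j$. We have $\int|u|\,d\Pi_r\le CN/\tau$ and $\int u^2\,d\Pi_r\le CN/\tau^2$, so $\mathrm EH_j^2\le C/\tau^2$. On block $j$,
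$$
|\phi_1|\le\beta_*/K+H_j\le C/\tau+H_j.
$$
Since $N^2\le n$, it follows that $\Pr(\|\phi_1\|_\infty>B)\le CK/\tau^2\le C/\ln N$.

Thus both priors give $\Theta_N$ probability tending to one. Conditioning them on $\Theta_N$ changes the laws of the data by $o(1)$ in total variation. It remains to compare the unconditioned priors.

**Step 3: One increment.** Let $G=G_0*\gamma_v$, where $G_0$ is measurable with values in $[0,1]$. Then $G$ has bounded derivatives of all orders. The generator of $L_r$ is
$$
\mathcal A_rG(y)=r\beta_*G'(y)+\int\{G(y+u)-G(y)\}\,\Pi_r(du).
$$
Integration by parts gives
$$
(\mathcal A_1-\mathcal A_0)G=\beta_*(G'-G'*k_\tau)=\beta_*G_0*(\gamma_v'-\gamma_v'*k_\tau).
$$
By (A.2) with $\omega^2=8\ln N$, this function is bounded in absolute value by $C\beta_*\tau N^{-2}\le C/N$.

Take $L_0$ and $L_1$ independent, and fix $d>0$. Their convolution semigroups commute, so for $0<t<d$,
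$$
\frac{\partial}{\partial t}\mathrm EG\{L_1(t)+L_0(d-t)\}=\mathrm E\left[(\mathcal A_1-\mathcal A_0)G\{L_1(t)+L_0(d-t)\}\right].
$$
Integrating over $t$ yields
$$
|\mathrm EG\{L_1(d)\}-\mathrm EG\{L_0(d)\}|\le Cd/N. \tag{A.3}
$$

**Step 4: The whole sample.** By Chernoff's bound, every block contains at most $\bar n$ of the values $X_{i1}$, except on an event of probability at most $Ke^{-cn/K}=o(1)$. Condition on covariates outside this event.

For observation $i$, let $d_i$ be the distance from $X_{i1}$ to the preceding design point in its block, or to the left endpoint if there is none. Then $\sum_id_i\le1$. Let $J_i$ be the set of observations $i'$ in the same block with $X_{i'1}\ge X_{i1}$. The response vector is
$$
\mathbf Y=\sum_{i=1}^nD_i\mathbf 1_{J_i}+\boldsymbol\varepsilon,
$$
where the increments $D_i$ are independent and $D_i$ has the law of $L_r(d_i)$.

Change the law of the increments from $r=0$ to $r=1$ one at a time, as in Lindeberg's argument. At step $i$, fix the other increments and a Borel set $E\subset\mathbb R^n$. Let $G(y)$ be the probability that $\mathbf Y\in E$ when $D_i=y$. We can write
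$$
\boldsymbol\varepsilon=\bar\varepsilon\mathbf 1_{J_i}+\boldsymbol\varepsilon^\perp,
$$
where $\bar\varepsilon$ is independent of $\boldsymbol\varepsilon^\perp$ and is centered normal with variance $\sigma^2/|J_i|\ge v$. Therefore $G$ has the form required in Step 3. By (A.3), step $i$ changes $\Pr(\mathbf Y\in E)$ by at most $Cd_i/N$.

Summing over $i$ bounds the conditional total variation distance by $C/N$. The covariates have the same law under both priors, which completes the proof. ∎

For the next lemma, let $U_j$ be independent and uniform on $[j/N,(j+1)/N)$, for $j=0,\dots,N-1$. Define the random sawtooth
$$
\chi_\beta(x)=\beta\left\{x-\frac jN-\frac1NI(x\ge U_j)\right\},\qquad x\in\left[\frac jN,\frac{j+1}N\right).
$$
Then $\chi_\beta(x)-\beta x$ belongs to $\mathcal G_N$, since it jumps only at the $U_j$. Also $|\chi_\beta|\le|\beta|/N$ and $\mathrm E\chi_\beta(x)=0$ for every $x$.

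**Lemma A.3.** *In the setting of Theorem 2, let $P_0$ be the law of the data under a fixed regression function $m_0$. Let $P_\ell$ be their law under $m_0+\chi_\beta(X_\ell)$, averaged over the $U_j$. With $\lambda=|\beta|/(\sigma N)$,*
$$
\mathrm{KL}(P_\ell,P_0)\le\min\left(n\lambda^2/2,\ Cn^2\lambda^4/N\right).
$$

*Proof.* The first bound follows from convexity. For the second we use the second moment method (Ingster and Suslina, 2003). Given the covariates, the divergence is at most the logarithm of the second moment of the likelihood ratio, which is
$$
\ln\mathrm E\exp\Big\{\sigma^{-2}\sum_i\chi_\beta(X_{i\ell})\widetilde\chi_\beta(X_{i\ell})\Big\}.
$$
Here $\widetilde\chi_\beta$ is an independent copy of $\chi_\beta$. The $N$ blocks contribute independent, centered terms to the exponent. The term of a block with $n_j$ observations is bounded by $n_j\lambda^2$. By Hoeffding's lemma, the display is at most $\lambda^4\sum_jn_j^2/2$. Finally, $\mathrm E\sum_jn_j^2\le n+C_0n^2/N$. ∎

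### A.4 Proof of Theorem 3

For (ii), take $m_0(x)=\rho_nx$, which satisfies $H_1$. The function $m_0+\chi_{-\rho_n}$ belongs to $\mathcal G_N$ and has values in $[0,\rho_n]$, so it satisfies $H_0$. By Lemma A.3, the divergence between the two laws is at most $Cn^2\rho_n^4/N^5\to0$. Pinsker's inequality gives the claim.

For (i), let $\widetilde\beta$ be the ordinary least squares slope from the first subsample. Compute $\kappa$ and $V_j=\nu_j+\xi_j$ from the second subsample, without a pilot. Sort the third subsample by $X$, form disjoint consecutive pairs, and let $\widehat\sigma^2$ be the average of $(Y-Y')^2/2$ over the pairs.

Under either hypothesis, the squared differences of $\phi$ within pairs sum to at most $4B^2N$. Since $N\le n^{1/2}$, we get $\widehat\sigma^2=\sigma^2+O_P(n^{-1/2})$. This and the following orders are uniform in $\phi$. With $\boldsymbol d=\boldsymbol\nu-\kappa\widetilde\beta\mathbf 1$, Chebyshev's inequality gives
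$$
D:=\|\boldsymbol V-\kappa\widetilde\beta\mathbf 1\|^2-M\widehat\sigma^2=\|\boldsymbol d\|^2+O_P(\|\boldsymbol d\|+\sqrt N).
$$
Put $\Omega=N\kappa^2\widetilde\beta^2$. Decide for $H_1$ if and only if $|\widetilde\beta|\ge\rho_n/2$ and $D\le\Omega$.

On the event of Lemma A.4, the inequality $|\widetilde\beta|\ge\rho_n/2$ implies $\Omega\ge cn\rho_n^2/N^2\gg\sqrt N$. Under $H_0$, at least $7N$ of the $\nu_j$ vanish, so $\|\boldsymbol d\|^2\ge7\Omega$. The probability of deciding for $H_1$ therefore tends to zero.

Under $H_1$, $\widetilde\beta-\beta=O_P(n^{-1/2})=o_P(\rho_n)$. Hence $|\widetilde\beta|\ge\rho_n/2$ with probability tending to one, and
$$
\|\boldsymbol d\|^2=8N\kappa^2(\widetilde\beta-\beta)^2=o_P(\Omega).
$$
Thus $D=o_P(\Omega)$, and the probability of deciding for $H_1$ tends to one. ∎

### A.5 Technical Lemmas

The following lemmas establish (A.1). They assume (A1)–(A4) and large $n$.

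**Lemma A.4.** *With probability at least $1-1/n$, all the weights are defined and the first two bounds in (A.1) hold.*

*Proof.* By Chernoff's bound, each outer third of each bin contains at least $cn/M$ values of each covariate, on both subsamples. The exceptional probability is at most $4pMe^{-c'n/M}$ for some $c'>0$, which is at most $1/n$ by (A4).

Pair observations from opposite thirds of a bin. Each pair contributes at least $(3M)^{-2}/2$ to $S_{j\ell}$, so $S_{j\ell}\ge cn/M^3$. The entries of $\boldsymbol u$ are bounded by $M^{-1}S_{j\ell}^{-1/2}$. Those of $\boldsymbol v$ are bounded by the inverse square root of the number of triples. Both bounds are at most $C(M/n)^{1/2}\le Cn^{-1/4}$. ∎

**Lemma A.5.** *With probability at least $1-2/n$,*
$$
\|\widehat m-m\|_2^2\le\delta^2:=C(N\ln n+\ln p)/n,
$$
*where $\|\cdot\|_2$ is the $L_2$ norm under the covariate distribution.*

*Proof.* Counting gives $\ln|\mathcal F|\le C(N\ln n+\ln p)$. Set each $\phi_\ell$ to zero on the at most $N$ grid cells of length $1/n$ that contain a jump. Round the endpoint values of the remaining pieces, and the coefficients $\mu$ and $\alpha_k$, to $\Gamma$. This gives $f_*\in\mathcal F$ with $\|f_*-m\|_2^2\le CN/n$.

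For $f\in\mathcal F$, the excess loss $L_f=(f-m)^2-2\varepsilon(f-m)$ has mean $d_f^2=\|f-m\|_2^2$. Since $|f-m|\le2(s+1)B$, we have $\mathrm E|L_f|^r\le r!\,C^rd_f^2$ for integers $r\ge2$. Let $\bar L_f$ be the average of $L_f$ over the first subsample. By Bernstein's inequality and a union bound, with probability at least $1-2/n$,
$$
|\bar L_f-d_f^2|\le d_f^2/2+C(\ln|\mathcal F|+\ln n)/n\quad\text{for all }f\in\mathcal F.
$$
The result follows from $\bar L_{\widehat m}\le\bar L_{f_*}$. ∎

**Lemma A.6.** *Given a pilot satisfying the bound of Lemma A.5, with probability at least $1-2/N$ we have $\|\boldsymbol e_\ell\|^2\le C\Lambda$ on both subsamples, for every $\ell$ whose weights are defined.*

*Proof.* Fix $\ell$ and a subsample. The function $\Delta=m_{-\ell}-\widehat m_{-\ell}$ is bounded and depends on a vector $\boldsymbol W$ of at most $2s$ covariates other than $X_\ell$. The weights sum to zero, so we may center $\Delta$.

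The difference $m-\widehat m$ is $\Delta(\boldsymbol W)$ plus a function of $X_\ell$. By (A3), the joint law of $(\boldsymbol W,X_\ell)$ dominates $c_0$ times the product of its two marginals. Hence $\mathrm E\Delta^2\le\delta^2/c_0$. For $h(x)=\mathrm E(\Delta\mid X_\ell=x)$, (A3) now gives
$$
|h(x)-h(x')|\le C\delta|x-x'|,\qquad\operatorname{Var}(\Delta\mid X_\ell=x)\le C\delta^2.
$$

Let $\mathbf T$ be the matrix whose orthonormal rows are the $M$ weight vectors. Then $\boldsymbol e_\ell=\mathbf T\boldsymbol h+\mathbf T\boldsymbol\zeta$, where $h_i=h(X_{i\ell})$ and $\zeta_i=\Delta(\boldsymbol W_i)-h_i$. Since $\mathbf T$ annihilates vectors that are constant within bins,
$$
\|\mathbf T\boldsymbol h\|^2\le Cn\delta^2/M^2.
$$

Given the values $X_{i\ell}$, the $\zeta_i$ are independent, centered and bounded, and $\mathrm E\|\mathbf T\boldsymbol\zeta\|^2\le CM\delta^2$. A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). Apply this, after rescaling, to $\|\mathbf T\boldsymbol\zeta\|$. With probability at least $1-1/(pN)$,
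$$
\|\boldsymbol e_\ell\|^2\le C\{n\delta^2/N^2+N\delta^2+\ln(pN)\}.
$$
By (A4), $n\delta^2/N^2\le C(1+\ln p)$ and $N\delta^2\le C(Nn^{-1/2}\ln n+1)$. All three terms are therefore at most $C\Lambda$. A union bound over $\ell$ and the two subsamples completes the proof. ∎
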